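# Black-Box Limits of Loose Risk Minimization under Squared and Logistic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** A loose empirical risk minimization (ERM) algorithm fits $k$ examples as well as a reference class does, using a hypothesis from a class of dimension $pk^a$, where $a<1$. Van Horn and Martinez showed that it yields excess risk $\alpha$ with confidence $1-\delta$ from $O(L/\alpha^2+(p\alpha^{-2}\ln\alpha^{-1})^{1/(1-a)})$ examples, where $L=\ln\delta^{-1}$. We determine how far this can be improved, for bounded squared and logistic loss, by a learner that reaches the hypothesis space only through $Q$ calls to the algorithm. The calls may contain any examples whose outcomes lie in the outcome space. Put $K=(p\alpha^{-1}\ln\alpha^{-1})^{1/(1-a)}$. For small $\alpha$ and $\delta$, and $p$ at least a constant times $\ln(Q/(\alpha\delta))$, the optimal sample size is $\Theta(K+L/\alpha^2)$ if $2\le Q\le L/10$, and $\Theta(K+L\min\{\alpha^{-2},K/\ln(Q/L)\})$ if $Q\ge 2000L$. When $a=0$ the lower bound holds even for exact ERM.

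## 1. Introduction

An Occam theorem turns a procedure for fitting data into a procedure for learning, without looking inside it. Blumer et al. [2] proved such a theorem for noise-free classification. Van Horn and Martinez [18] proved one for Haussler's decision-theoretic model [6], with regression and class probability estimation among the intended applications. Their sample bound has a term for hypothesis complexity and a term for confidence.

We ask whether a cleverer use of the same fitting procedure could do better in these two applications. There is reason to expect so. Squared and logistic loss are curved, and a learner with full access to the hypothesis space can use the curvature to replace $\alpha^{-2}$ by $\alpha^{-1}$ in both terms.

Our main result is a lower bound for all learners that use the fitting procedure as a black box. Within the parameter range of Section 3, it shows that the two terms behave differently. In the complexity term $\alpha^{-2}$ can be replaced by $\alpha^{-1}$, but nothing more can be saved, not even the logarithm. The confidence term cannot be improved at all until the number of calls is of order $\ln\delta^{-1}$. Past that point, further calls help only through the logarithm of their number. We give learners that match the lower bound to within constant factors, except in a constant-factor window around this threshold.

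## 2. Background

### 2.1. Loose ERM in Haussler's Model

We have an instance space $X$, an outcome space $Y$, a decision space $Y'$, and a loss $l:Y'\times Y\to[0,1]$. For $h:X\to Y'$ write $l_h(x,y)=l(h(x),y)$. Examples are drawn independently from an unknown distribution $D$ on $X\times Y$. The risk $\mathbf r(h)$ is the mean of $l_h$ under $D$, and the empirical risk $\hat{\mathbf r}(h;\bar z)$ is its average over a sequence $\bar z$. We make the usual measurability assumptions.

A space $H=(H_i)_{i\ge1}$ is *stratified by dimension* if the $H_i$ are nested and $\mathrm{pdim}(H_i)\le i$. Here $\mathrm{pdim}(H_i)$ is the largest number of triples $(x,y,\xi)$ on which the tests $l_h(x,y)>\xi$, $h\in H_i$, produce every binary pattern. The size $\mathrm{siz}(h)$ is the least $i$ with $h\in H_i$.

Let $0\le a<1$, and let $p(\cdot)\ge1$ be monotone and polynomially bounded. A *loose ERM algorithm* $A$ with bound $p(\cdot)k^a$ receives a sequence $\bar z$ of $k$ examples and an integer $1\le i\le k$. It returns a member of $H_i$ whose empirical risk is no greater than that of any $h'\in H$ with $p(\mathrm{siz}(h'))k^a<i+1$. Exact ERM over $H_i$ is an instance, with $a=0$ and $p(j)=j$.

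Fix a size $n$, and write
$$p=p(n),\qquad r_0=\inf\{\mathbf r(h):h\in H_n\},\qquad L=\ln\delta^{-1}.$$
Call $h$ *accurate* if
$$\mathbf r(h)-r_0\le\alpha\,(\nu+r_0+\mathbf r(h)).$$
This is the condition $d'_\nu(r_0,\mathbf r(h))\le\alpha$ of [18]. For $\nu=1$ it lies between excess risk $\alpha$ and excess risk $3\alpha$. The hold-out learner of [18] is accurate with probability $1-\delta$ given
$$O\left(\frac{L}{\alpha^2\nu}+\left(\frac{p}{\alpha^2\nu}\ln\frac1{\alpha\nu}\right)^{\frac1{1-a}}\right)\tag{1}$$
examples. Li, Long and Srinivasan [13] later sharpened the logarithm in the underlying uniform convergence theorem. This leaves the powers of $\alpha$ unchanged.

### 2.2. Fast Rates and Oracle Lower Bounds

For squared loss and a nonconvex class, a learner confined to the class needs order $\alpha^{-2}$ examples [12]. Combining hypotheses reduces this to order $\alpha^{-1}$. Exponential weighting does so in expectation (see [7]), but Audibert [1] showed that progressive mixtures fail to do so at high confidence. His star estimator and the method of Lecué and Mendelson [11] achieve $O((\ln|H|+L)/\alpha)$ for finite $H$. Extensions to other classes and losses appear in [8, 14, 19].

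These methods need more than an ERM algorithm. For example, the star estimator minimizes the empirical risk of $\lambda g+(1-\lambda)\hat g$ over $g$, where $\hat g$ is a first fit. This is least squares with extrapolated responses, which generally lie outside the outcome space. To our knowledge, no earlier lower bound shows that arbitrary adaptive calls to ERM are an inadequate substitute for this step.

The closest lower bound in form is Okoroafor's [17], on multicalibration with polynomially many ERM calls. Cryptographic gaps between efficient and unrestricted sample complexity go back to [4].

Our proofs borrow several ideas. Karbasi and Larsen [9] use an oracle that answers with random hypotheses until it is forced to reveal the target. Sparse random sets of small VC dimension come from [10], and the norm with which we bound sums of signs comes from [16]. The upper bounds use offset symmetrization [14], half-samples [15], and a variant of the star and midpoint estimators [1, 8].

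## 3. Summary of Results

**Definition 1** *A* $Q$-call learner *knows $X$, $l$, $a$, $p(\cdot)$, $n$, $\alpha$, $\nu$ and $\delta$, but not $H$. It receives $m$ examples and makes at most $Q$ adaptive calls to $A$, on arbitrary sequences over $X\times Y$. It sees each returned hypothesis in full. It may use unlimited computation and randomness, and may output any function from $X$ to $Y'$.*

**Definition 2** *$m_Q$ is the least $m$ such that, on every instance space, some $Q$-call learner is accurate with probability at least $1-\delta$ for every $D$, every $H$ stratified by dimension, and every loose ERM algorithm for $H$ with bound $p(\cdot)k^a$.*

A call may thus repeat, relabel or invent examples. The lower bound also allows nonnegative real weights on them.

**Definition 3** *A loss is* $\kappa$-curved*, where $0<\kappa\le1/8$, if there is an operation $\oplus$ on $Y'$ such that, for all $u,u',y$,*
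$$l(u\oplus u',y)\le\tfrac12\big(l(u,y)+l(u',y)\big)-\kappa\big(l(u,y)-l(u',y)\big)^2 .$$

The lower bound concerns two losses on $Y'=[-\frac12,\frac12]$ and $Y=[-1,1]$, both of the form
$$l(u,y)=l(0,y)-uy+c(u).$$

- *Squared loss* is $(u-y/2)^2$, with $c(u)=u^2$. This is regression with predictions and responses in the same interval.
- *Logistic loss* has $c(u)=\ln\cosh u$. It is the cross-entropy of the probability $1/(1+e^{-2u})$, shifted by a constant so that its range is $[0,1]$.

In both cases $c$ is even and convex, and $u^2/3\le c(u)\le u^2$. Both losses are $\frac1{32}$-curved, with $\oplus$ the average. Put
$$K=\left(\frac{p}{\alpha\nu}\ln\frac1{\alpha\nu}\right)^{\frac1{1-a}}.$$

Our result is the following. Take either loss, let $\nu=1$ and $\alpha,\delta<2^{-20}$, and suppose that $p(j)\ge j$ for all $j$ and $p\ge C\ln(Q/(\alpha\delta))$. Then
$$m_Q=\begin{cases}\Theta\left(K+\dfrac L{\alpha^2}\right)&\text{if }2\le Q\le L/10,\\[3mm]\Theta\left(K+L\min\left\{\dfrac1{\alpha^2},\dfrac{K}{\ln(Q/L)}\right\}\right)&\text{if }Q\ge2000L.\end{cases}\tag{2}$$
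The constant $C$ and the implied constants depend only on $a$. We do not determine $m_Q$ for $L/10<Q<2000L$, nor its dependence on small $\nu$.

If $a\ge1/2$, then $K$ dominates in (2). If $a<1/2$, the confidence term can dominate. For exact ERM ($a=0$, $p=n$) there are three consequences within the stated range.

1. At most $L/10$ calls require $\Omega(L/\alpha^2)$ examples.
2. With unlimited calls, $\Theta(K)$ examples suffice. When $L/\alpha^2$ is of larger order than $K$, reaching that sample size takes $\delta^{-\Theta(1)}$ calls.
3. Let $\alpha=1/n$, and let $L$ be a small constant multiple of $n$. Then $O(n^2\ln n)$ examples suffice with unlimited calls, but polynomially many calls require $\Omega(n^3)$.

Two learners attain (2). Each uses the size bound $\lfloor pk^a\rfloor$ in a call on $k$ examples. Write $\Delta(g,h)=\mathbf E(l_g-l_h)^2$.

**Definition 4** *$AV[A]$ calls $A$ on each half of the sample, obtaining $g_1$ and $g_2$, and outputs $g_1\oplus g_2$.*

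**Definition 5** *For $t$ dividing $k$, $HS[A,k,t,B]$ is the following algorithm.*

1. *Form $2B$ disjoint blocks of $2k$ examples. The remaining examples are the test sample.*
2. *Cut each block into $t$ pairs of pieces of length $k/t$. Call $A$ on each of the $2^t$ sequences that contain one piece from every pair.*
3. *Among all returned hypotheses, let $\hat g$ be the first with least test risk. Let $g'$ be a returned hypothesis minimizing the test average of $l_{g'}-\kappa(l_{g'}-l_{\hat g})^2$.*
4. *Output $\hat g\oplus g'$.*

AV is plain averaging in the spirit of bagging [3]. We analyze it only to show that the lower bound is sharp. Unlike the learner of [18], both may output a function outside $H$.

## 4. Proof of Results

### 4.1. Tools

Besides Sauer's lemma and the Hoeffding and Chernoff bounds, we use two published theorems.

**Theorem 1** *(Theorem 6 of [6].) Let $F$ be a class of $[0,1]$-valued functions of pseudodimension at most $i$, where $i\ge1$, and let $0<\epsilon\le1$. Under any probability measure, $F$ contains an $\epsilon$-cover of itself in $L_1$ with at most $2(\frac{2e}\epsilon\ln\frac{2e}\epsilon)^i$ members.*

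**Theorem 2** *(Harris [5].) Under a product measure on $\{-1,1\}^m$, the probability of an intersection of decreasing events is at least the product of their probabilities.*

We also need three elementary inequalities. Let $\psi$ be a fixed $[-1,1]$-valued function, let $\hat{\mathbf E}$ denote the average over $k$ independent examples, and let $0<\lambda\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Markov's inequality gives
$$\mathbf{Pr}\big[\mathbf E\psi-\hat{\mathbf E}\psi>\lambda\mathbf E\psi^2+\epsilon\big]\le e^{-\lambda k\epsilon}.\tag{3}$$
Hölder's inequality gives, for a bounded random variable $Z\not\equiv0$,
$$\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}(\mathbf EZ^4)^{-1/2}.\tag{4}$$
For product measures $\Pi=\prod_x\Pi_x$ and $\Pi'=\prod_x\Pi'_x$ and any event $E$, the Cauchy–Schwarz inequality gives
$$\Pi'(E)\ge\Pi(E)^2\exp\Big(-\sum_x\chi^2(\Pi_x\,\|\,\Pi'_x)\Big).\tag{5}$$

### 4.2. The Upper Bounds

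For a given sample, write $U(g,h)=(\mathbf E-\hat{\mathbf E})(l_g-l_h)$. The first lemma controls the overfitting of a returned hypothesis relative to a fixed one.

**Lemma 3** *Fix $h:X\to Y'$ and $0<\lambda,\epsilon\le1$. For a sample of $k$ independent examples,*
$$\mathbf{Pr}\big[\exists g\in H_i.\ U(g,h)>\lambda\Delta(g,h)+\epsilon\big]\le2(66/\epsilon)^{2i}e^{-\lambda k\epsilon/10}.$$

**Proof.** Let $\psi$ range over the functions $l_g-l_h$, and put $\zeta=\lambda/5$. Let $\psi_j$ and $\psi'_j$ be the values of $\psi$ on the sample and on an independent copy. By Jensen's inequality,
$$\mathbf E\exp\Big(\zeta k\sup_g\big[U(g,h)-\lambda\Delta(g,h)\big]\Big)\le\mathbf E\exp\Big(\zeta\sup_\psi\sum_j\big[\psi'_j-\lambda\psi_j'^2-\psi_j\big]\Big).$$
Exchange the two $j$th examples according to independent random signs $\varepsilon_j$. With $\tilde\psi=\psi-\lambda\psi^2/2$, the $j$th summand becomes
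$$\varepsilon_j(\tilde\psi'_j-\tilde\psi_j)-\tfrac\lambda2(\psi_j^2+\psi_j'^2).$$
We have $(\tilde\psi'_j-\tilde\psi_j)^2\le\frac92(\psi_j^2+\psi_j'^2)$ and $\frac94\zeta^2\le\frac\lambda2\zeta$. So for one fixed $\psi$ the exponential has expectation at most 1 over the signs.

By Theorem 1 there is an $(\epsilon/12)$-cover on the $2k$ examples with at most $2(66/\epsilon)^{2i}$ members. Passing to the cover changes the sum by at most $3\cdot2k\cdot\epsilon/12=k\epsilon/2$. The right side above is therefore at most $2(66/\epsilon)^{2i}e^{\zeta k\epsilon/2}$. Markov's inequality finishes the proof. □

The second lemma shows that one of the $2^t$ half-samples of a block makes up for an unlucky block.

**Lemma 4** *Let $W_1,W'_1,\dots,W_t,W'_t$ be independent copies of a centered sum $W$ of independent $[-1,1]$-valued variables. Then*
$$\mathbf{Pr}\Big[\sum_j\max\{W_j,W'_j\}\le-t\Big]\le e^{-0.009t}.$$

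**Proof.** Let $V=\mathbf EW^2$. For $0\le\zeta\le1/2$ we have $\mathbf Ee^{-\zeta W}\le e^{\zeta^2V}$. If $V<1$, taking $\zeta=1/2$ gives $\mathbf{Pr}[\sum_jW_j\le-t]\le e^{-t/4}$, which suffices.

Suppose $V\ge1$, and let $Z=\max\{W_1,W_1'\}$. The difference $W_1-W_1'$ has second moment $2V$ and fourth moment at most $12V^2+8V\le20V^2$. By (4),
$$\mathbf EZ=\tfrac12\mathbf E|W_1-W_1'|\ge0.3\sqrt V.$$
The function $e^x-1-x$ is nonnegative, so its value at $-\zeta Z$ is at most the sum of its values at $-\zeta W_1$ and $-\zeta W_1'$. With $\zeta=1/(20\sqrt V)$ this gives
$$\mathbf Ee^{-\zeta Z}\le1-0.015+2(e^{1/400}-1)\le e^{-0.009}.$$
Markov's inequality and independence give the claim. □

**Theorem 5** *Let $l$ be $\kappa$-curved, $0<\alpha\le1/2$, $0<\nu\le1$ and $0<\delta\le1/4$. With constants depending only on $a$ and $\kappa$:*

1. *$m_2=O(K+L/(\alpha^2\nu))$;*
2. *if $Q\ge2000L$, then $m_Q=O(K+KL/\ln(Q/L)+L/(\alpha\nu))$.*

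**Proof.** Put $\epsilon=\alpha\nu/8$ and $\lambda=\kappa/4$. Choose $f\in H_n$ with $\mathbf r(f)\le r_0+\epsilon$, and write $\mathcal E(g)=\mathbf r(g)-\mathbf r(f)$.

Take $k$ to be at least a large constant times $K$. Then $i=\lfloor pk^a\rfloor\le k$, and the bound of Lemma 3 is at most $e^{-\lambda k\epsilon/20}$. If $g=A(\bar z,i)$, then $\hat{\mathbf r}(g;\bar z)\le\hat{\mathbf r}(f;\bar z)$. Hence for every $h$, with $U$ computed on $\bar z$,
$$\mathcal E(g)\le U(g,h)+U(h,f).\tag{6}$$

*Part 1.* Run AV with halves of length $k=\Theta(K+L/(\alpha\epsilon))$. Apply (6) to each half, taking for $h$ the hypothesis obtained from the other half. Bound the first term by Lemma 3. Bound the second by (3) with $\alpha/8$ in place of $\lambda$, using $\Delta(h,f)\le\mathbf r(h)+\mathbf r(f)$.

Let $\Sigma=\mathbf r(g_1)+\mathbf r(g_2)$. Adding the two bounds shows that, with probability at least $1-\delta$,
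$$\Sigma-2\mathbf r(f)\le2\kappa\Delta(g_1,g_2)+\tfrac\alpha8\big(\Sigma+2\mathbf r(f)\big)+4\epsilon.$$
Since $\Delta(g_1,g_2)\le\Sigma$ and $\kappa\le1/8$, this implies $\Sigma\le4\mathbf r(f)+7\epsilon$. Curvature then gives
$$\mathcal E(g_1\oplus g_2)\le\tfrac\alpha{16}\big(\Sigma+2\mathbf r(f)\big)+2\epsilon\le\tfrac\alpha2\mathbf r(f)+3\epsilon,$$
so the output is accurate.

*Part 2.* Run HS with
$$t=\min\Big\{\lceil L\rceil,\Big\lfloor\log_2\frac Q{1000L}\Big\rfloor\Big\},\qquad B=\lceil400L/t\rceil,\qquad k=\Theta(K+t/\epsilon),$$
and a test sample of length $\Theta(L/\epsilon)$. The number of calls is $2B2^t\le Q$, and its logarithm is $O(L)$. The number of examples is as claimed.

Fix $h$ and one block. Apply Lemma 4 to the centered sums of $l_h-l_f$ over the pieces. Except with probability $e^{-0.009t}$, some half-sample has $U(h,f)\le t/k\le\epsilon$. The event in Lemma 3 occurs for some half-sample with probability at most $2^te^{-\lambda k\epsilon/20}\le e^{-7t}$. These two probabilities sum to at most $e^{-t/200}$. Otherwise, by (6), the block returns a $g$ with
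$$\mathcal E(g)\le\lambda\Delta(g,h)+2\epsilon.\tag{7}$$
Thus $B$ blocks all fail to return such a $g$ with probability at most $\delta^2\le\delta/4$.

Divide the blocks into two groups of $B$. The first test-risk minimizer within either group is independent of the other group, and $\hat g$ is one of these two minimizers. So with probability at least $1-\delta/2$, some returned $g$ satisfies (7) with $h=\hat g$.

Now condition on the blocks. For each difference $\psi$ of two returned loss functions, apply (3) on the test sample to $\pm\psi/2$ and $\pm(\psi-\kappa\psi^2)/2$, with parameters $\lambda/2$ and $\epsilon/2$. With probability at least $1-\delta/2$, the test averages of all the $\psi$ and $\psi-\kappa\psi^2$ are within $\lambda\mathbf E\psi^2+\epsilon$ of their means.

Write $\Delta=\Delta(g,\hat g)$ and $\Delta'=\Delta(g',\hat g)$. The choices in step 3 give
$$\mathcal E(\hat g)\le\mathcal E(g)+\lambda\Delta+\epsilon,\qquad\mathcal E(g')-(\kappa+\lambda)\Delta'\le\mathcal E(g)-(\kappa-\lambda)\Delta+2\epsilon.$$
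By curvature and (7),
$$2\mathcal E(\hat g\oplus g')\le\mathcal E(\hat g)+\mathcal E(g')-2\kappa\Delta'\le(4\lambda-\kappa)\Delta+7\epsilon=7\epsilon.$$
The output is therefore accurate. □

### 4.3. The Lower Bound

From here on the loss is squared or logistic, and $X=\{1,\dots,N\}$.

The hard hypothesis space contains one hidden hypothesis that is slightly better than the zero function. With probability exceeding $\delta$, the sample makes it look slightly worse. It can then win a call only through a chance fluctuation. We add decoy hypotheses that outdo such fluctuations and carry no information about it.

For a call, let $w_x$ be the total weight of its examples at $x$, and let $v_x$ be the weighted sum of their outcomes. Since the outcomes lie in $Y$, we have $|v_x|\le w_x$. We call any $(v,w)$ with this property a *profile*, and write $w(V)=\sum_{x\in V}w_x$. Minimizing empirical risk is the same as maximizing the *gain*
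$$\Gamma(h)=\sum_x\Gamma_x(h(x)),\qquad\Gamma_x(u)=v_xu-w_xc(u).$$

The next lemma supplies the decoys.

**Lemma 6** *Let $N\ge1000$, $0<\rho\le1/e$ and $q\ge0$, and put*
$$\tau=\left\lceil\frac{2q}{\rho\ln(1/\rho)}+5\ln N\right\rceil.$$
*There is a set $J\subseteq\{0,\pm\frac14\}^X$ with $\mathrm{pdim}(J)<2\tau$ and the following property. Let $(v,w)$ be any profile. Let $\beta\in[0,1]^X$ satisfy $\sum_x\beta_x^2\le q$ and vanish wherever $|v_x|\le w_x/2$. Then some $g\in J$ has*
$$\Gamma(g)\ge\tfrac18\sum_x\beta_x|v_x|-\tfrac\rho8\,w(X).\tag{8}$$

**Proof.** Under the *base law*, the values $g(x)$ are independent, equal to each of $\pm\frac14$ with probability $\rho/2$, and zero otherwise.

Fix $v,w,\beta$. We may assume $w(X)>0$. Under the *tilted law*, independently for each $x$, we set $g(x)=\frac14\mathrm{sgn}(v_x)$ with probability $\beta_x$, and otherwise use the base law. A value set in this way gains at least $|v_x|/4-w_x/16\ge|v_x|/8$. A value from the base law gains at least $-\rho w_x/16$ on average.

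So under the tilted law, the left side of (8) minus the right side has mean at least $\rho w(X)/16$. It never exceeds $w(X)/2$. Hence (8) has tilted probability at least $\rho/8$. The $\chi^2$ divergence of the tilted law from the base law at $x$ is at most $2\beta_x^2/\rho$. By (5), the base probability of (8) is at least
$$\pi_0=(\rho/8)^2e^{-2q/\rho}.$$

Condition (8) is a halfspace condition on $(g,|g|)\in\mathbb R^{2N}$. By Sauer's lemma, halfspaces cut out at most $(3^N+1)^{2N+1}\le e^{5N^2}$ sets of functions $g$. Let $J$ consist of $M=\lceil6N^2/\pi_0\rceil$ independent draws from the base law. Except with probability $e^{-N^2}$, it meets every such set whose probability is at least $\pi_0$.

The choice of $\tau$ gives $NM\rho^\tau\le1/2$. So the probability that some $\tau$ draws are all nonzero on a common set of $\tau$ instances is at most $(NM\rho^\tau)^\tau\le1/2$. Fix a $J$ that avoids both failures.

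Suppose $J$ shatters $2\tau$ triples. Their instances are distinct, since three values cannot produce four patterns. There are $2^\tau\ge\tau$ patterns that disagree with the zero function on each of the first $\tau$ triples. The functions producing them are all nonzero at those $\tau$ instances, a contradiction. □

The hidden hypothesis will be $f_s=\sigma s$ for a sign vector $s\in\{\pm1\}^X$. The next lemma bounds its gain.

Let $0<\sigma\le1/64$ and $|\mu|\le\sigma^2/12$. Given $S\subseteq X$ and labels $y_x=\pm1$ for $x\in S$, let $\Pi_\mu$ make the $s_x$ independent, with
$$\mathbf Es_x=y_x\,\frac{c(\sigma)+\mu}\sigma\quad(x\in S),\qquad\mathbf Es_x=0\quad(x\notin S).$$
Note that $0\le(c(\sigma)+\mu)/\sigma\le1/2$. For a profile $(v,w)$ define
$$P=\{x\in S:v_xy_x>w_x/2\},\qquad R=X\setminus P,\qquad\omega_x=\max_{u\in Y'}\Gamma_x(u),$$
$$\Psi(q)=\max\Big\{\sum_{x\in P}\beta_x|v_x|:\ \beta\in[0,1]^P,\ \sum_x\beta_x^2\le q\Big\}.$$

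**Lemma 7** *Let $b\ge0$, and let $b'$ be a positive integer with $256b'\le N-|S|$. For each profile there are a set $T\subseteq R$ of $256b'$ instances and events $E$, $E'$ such that:*

1. *$E$ depends only on $(s_xy_x)_{x\in S}$, is decreasing in these signs, and has $\Pi_\mu(E)\ge\max\{1/12,\,1-e^{-b}\}$;*
2. *$\Pi_\mu(E')\ge1-2e^{-b'}$;*
3. *on $E\cap E'$,*
$$\Gamma(f_s)\le\mu\,w(P)+2\sigma\Psi(b)+\sum_{x\in T}\omega_x-\frac{\sigma^2}{16}\,w(R\setminus T).\tag{9}$$

**Proof.** The mean of $\Gamma_x(\sigma s_x)$ is $(c(\sigma)+\mu)v_xy_x-c(\sigma)w_x$ on $S$, and $-c(\sigma)w_x$ off $S$. It is therefore at most $\mu w_x$ on $P$, and at most $-\sigma^2w_x/8$ on $R$.

Let $Z=\sum_{x\in P}v_x(s_x-\mathbf Es_x)$, and let $E$ be the event $Z\le2\Psi(b)$. This event is decreasing because $v_xy_x>0$ on $P$. On $E$, the gain from $P$ is at most the first two terms of (9).

The function $\Psi(b)$ is the support function of a cube intersected with a Euclidean ball. By convex duality, the restriction of $v$ to $P$ can be written as $v'+v''$ with
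$$\|v'\|_1+\sqrt b\,\|v''\|_2=\Psi(b).$$
The part $v'$ contributes at most $2\|v'\|_1$ to $Z$. Hoeffding's inequality for the part $v''$ then gives $\Pi_\mu(E)\ge1-e^{-b}$.

A sign whose mean is at most $1/2$ in absolute value has kurtosis at most $7/3$. Hence $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. If $Z\not\equiv0$, then (4) and Cauchy–Schwarz give
$$\tfrac12\sqrt{\mathbf EZ^2/3}\le\tfrac12\mathbf E|Z|=\mathbf E\max\{-Z,0\}\le\sqrt{\mathbf EZ^2\cdot\Pi_\mu(Z<0)}.$$
So $\Pi_\mu(E)\ge1/12$. This also holds when $Z\equiv0$.

Let $T$ consist of $256b'$ instances of $R$ with the largest $\omega_x$, and let $\omega=\min_{x\in T}\omega_x$. Let $E'$ be the event that the gain from $R$ is at most the last two terms of (9). Trying $u=v_x/(2w_x)$ when $w_x>0$ shows that $v_x^2\le4w_x\omega_x$ for all $x$. If $\omega=0$, then $v$ vanishes on $R\setminus T$ and $E'$ is certain.

Otherwise put $\zeta=1/(32\omega)$. For $x\in R\setminus T$, Hoeffding's lemma gives
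$$\mathbf E\exp\Big(\zeta\Big[\Gamma_x(\sigma s_x)+\frac{\sigma^2w_x}{16}\Big]\Big)\le\exp\Big(-\frac{\zeta\sigma^2w_x}{16}+\frac{\zeta^2\sigma^2v_x^2}2\Big)\le1.$$
So, except with probability $e^{-b'}$, the gain from $R\setminus T$ is at most $32b'\omega-\sigma^2w(R\setminus T)/16$.

Each $x\in T$ has $v_x\ne0$. Independently, with probability at least $1/4$, it has $s_xv_x<0$, and then its gain is at most $0\le\omega_x-\omega$. By the Chernoff bound this happens at $32b'$ or more instances, except with probability $e^{-8b'}$. The gain from $T$ is then at most $\sum_{x\in T}\omega_x-32b'\omega$. Adding the two bounds proves claim 2. □

We can now state the main theorem.

**Theorem 8** *For each $0\le a<1$ there is a constant $C$ such that the following holds for squared and for logistic loss. Let $\nu=1$, $0<\alpha,\delta<2^{-20}$ and $Q\ge1$. Suppose that $p(j)\ge j$ for all $j$ and $p\ge C\ln(Q/(\alpha\delta))$. Put $b=0$ if $Q\le L/10$, and $b=\ln(2+8Q/L)$ otherwise. Then, reading division by zero as $\infty$,*
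$$m_Q\ge\frac1C\left(K+L\min\left\{\frac1{\alpha^2},\frac Kb\right\}\right).$$
*If $a=0$ and $p(j)=j$, this holds even when $A(\bar z,i)$ is required to minimize empirical risk exactly over $H_i$.*

The hypothesis on $p$ gives $L/\alpha\le K$, so Theorems 5 and 8 together prove (2). The hard distributions have outcomes $\pm1$, so the bound applies to class probability estimation as well as to regression.

**Proof.** *Parameters.* Let $\eta=2^{-23}$, $\gamma=8\alpha$ and $\phi(\rho)=\rho/\ln(1/\rho)$. The function $\phi$ is increasing on $(0,1)$. Define
$$k_*=\left(\frac{\eta p}{\phi(\gamma)}\right)^{\frac1{1-a}},\qquad\sigma^2=\min\left\{2^{-12},\frac{\gamma^2k_*}b\right\},\qquad m_0=\max\left\{k_*,\frac{L\sigma^2}{24\gamma^2}\right\},$$
$$N=\lceil m_0^2/\gamma\rceil,\qquad b'=\lceil\ln(8Q/\delta)\rceil.$$
Since $k_*=\Theta(K)$, it suffices to show that every learner with $m\le m_0$ examples fails. For large enough $C$, the hypothesis on $p$ gives
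$$b\le256b'\le\eta^2p,\qquad\ln N\le\eta p.\tag{10}$$
We also have $\gamma k_*\ge\eta p\ge12b$ and $\gamma<2^{-17}$, so $\gamma\le\sigma^2/12$. Finally $N\ge1000$, and $N-m\ge k_*\ge256b'$.

*The decoys.* For each call length $k\ge1$, put $\bar k=\min\{k,k_*\}$ and
$$\rho_k=\max\Big\{\gamma,\ \min\big\{\sigma^2/2,\ \sigma\sqrt{b/k}\big\}\Big\},\qquad q_k=2^{12}\max\{\sigma^2b,\ \rho_k^2\bar k\}.$$
Then $\gamma\le\rho_k\le\sigma^2/2$. Since $\sigma^2b\le\gamma^2k_*$, every $k\ge k_*$ has $\rho_k=\gamma$ and the same $q_k$. Apply Lemma 6 once to each distinct pair $(\rho_k,q_k)$, obtaining $J_k$ and $\tau_k$. There are at most $\lceil k_*\rceil\le N$ such pairs.

Let $k_0=(p/2)^{1/(1-a)}$. We claim that
$$\tau_k\le pk^a/256\quad\text{for all }k\ge k_0.\tag{11}$$

We first show that $\bar k\,\phi(\rho_k)\le\eta pk^a$ for these $k$. If $\rho_k=\gamma$, this follows from the definition of $k_*$. Otherwise $b>0$, $k<k_*$ and $\rho_k\le\sigma\sqrt{b/k}$. It is then enough to show that
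$$F(k)=k^{1-a}\phi\big(\sigma\sqrt{b/k}\big)$$
is at most $\eta p$ on $[k_0,k_*]$. By (10), $\sigma\sqrt{b/k_0}\le\eta$, so $F(k_0)\le\eta p$. Also $F(k_*)\le k_*^{1-a}\phi(\gamma)=\eta p$. As a function of $\ln k$, $\ln F$ is affine minus the logarithm of a positive affine function. It is therefore convex, and the bounds at the endpoints suffice.

Next, if $\rho_k=\sigma^2/2$, then $\sigma^2b/\rho_k=2b$. If $\rho_k<\sigma^2/2$, then $\rho_k\ge\sigma\sqrt{b/\bar k}$, so $\sigma^2b\le\rho_k^2\bar k$. In both cases $q_k/\rho_k\le2^{12}(2b+\rho_k\bar k)$. Thus
$$\tau_k\le2^{13}(2b+\eta pk^a)+5\eta p+1\le2^{15}\eta pk^a,$$
which is (11).

*The hypothesis space.* For $i<p/2$ let $G_i=\{0\}$. For $i\ge p/2$, let $G_i$ consist of all functions $X\to Y'$ that differ on at most $256b'$ instances from some member of
$$\{0\}\cup\bigcup\{J_k:\tau_k\le i/128\}.$$
These classes are nested and compact, and do not depend on $s$. Let $H_i=G_i$ for $i<n$, and $H_i=G_i\cup\{f_s\}$ for $i\ge n$.

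We check that $\mathrm{pdim}(H_i)\le i$. For $i<p/2$ the class has at most two members, so this is clear. For $i\ge p/2$, suppose that $i$ triples are shattered. The loss is convex in the decision, so each triple tests whether $h(x)$ lies in an interval. Three intervals produce at most seven patterns, so no instance occurs in more than two triples. Changing $256b'$ values therefore changes at most $512b'\le i/64$ bits of a pattern.

Put $\Phi=\sum_{j\le i/64}\binom ij\le(64e)^{i/64}\le2^{i/8}$. By Sauer's lemma, each $J_k$ used in $G_i$ produces at most $\Phi$ patterns. So $H_i$ produces at most $(N+2)\Phi^2$ patterns. By (10) this is less than $2^i$, a contradiction.

*The loose ERM algorithm.* Let $A_0(\bar z,i)$ minimize empirical risk over $G_i$, with a fixed rule for ties. Say that a call of length $k$ with size bound $i$ is *active* if $pk^a<i+1$. Let $A_s$ return $f_s$ if the call is active and $f_s$ is strictly better than every member of $G_i$. In all other cases let $A_s$ agree with $A_0$.

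An active call has $i\ge n$, so $A_s$ minimizes over $H_i$. Because $p(j)\ge j$, every hypothesis that it must match lies in $H_i$. On any other call, the hypotheses that it must match have size below $n$ and at most $i$, so they lie in $G_i$. Hence $A_s$ is a loose ERM algorithm with the required bound. If $a=0$ and $p(j)=j$, it always minimizes exactly over $H_i$.

An active call satisfies $pk^a<2i\le2k$. Therefore $k>k_0$ and $i>p/2$, and by (11) the set $J_k$ is among those used in $G_i$.

*The distribution.* Choose $s$ uniformly at random, and let $\theta=(c(\sigma)+\gamma)/\sigma$. Under $D_s$ the instance $x$ is uniform on $X$, and $y\in\{\pm1\}$ has mean $\theta s_x$. Then
$$\mathbf r(0)-\mathbf r(h)=\frac1N\sum_x\big[\theta s_xh(x)-c(h(x))\big],\qquad\mathbf r(0)-\mathbf r(f_s)=\gamma.\tag{12}$$
The $m$ sampled instances are distinct with probability at least $1-m^2/(2N)\ge1/2$. Condition on such a sample, with instance set $S$ and labels $y_x$, and on the learner's random choices. The conditional law of $s$ is $\Pi_\gamma$.

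We first analyze the learner under $\Pi_\mu$, where
$$\mu=\gamma\ \text{ if }m\le k_*,\qquad\mu=-\gamma\ \text{ if }m>k_*.$$

*One call.* Fix an active call of length $k$, and write $\rho=\rho_k$ and $q=q_k$. Take $T$, $E$ and $E'$ from Lemma 7. We claim that on $E\cap E'$ the call does not return $f_s$.

Apply Lemma 6 to the profile with its entries on $T$ set to zero, using the $\beta$ that attains $\Psi(q)$. Then give the resulting function its best values on $T$. This produces $g\in G_i$ with
$$\Gamma(g)\ge\sum_{x\in T}\omega_x+\frac{\Psi(q)}8-\frac\rho8\big(w(P)+w(R\setminus T)\big).$$
Compare this with (9). Since $\rho\le\sigma^2/2$, the claim follows from
$$2\sigma\Psi(b)\le\frac{\Psi(q)}{16}\qquad\text{and}\qquad\Big(\mu+\frac\rho8\Big)w(P)\le\frac{\Psi(q)}{16}.$$
For the first inequality, multiply the vector that attains $\Psi(b)$ by $32\sigma\le1$. The result is feasible for $\Psi(q)$. For the second there are two cases.

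- If $|P|\le\bar k$, the constant vector $64\rho$ is feasible. So $\Psi(q)\ge32\rho\,w(P)$, which suffices because $\mu\le\rho$.
- If $|P|>\bar k$, then both $k$ and $m$ exceed $k_*$, since $|P|\le\min\{k,m\}$. So $\rho=\gamma$ and $\mu=-\gamma$, and the left side is at most zero.

*All calls.* Run the learner with $A_0$. This determines at most $Q$ calls and an output $\hat h$, none of which depends on $s$. If $E\cap E'$ holds for each active call in this list, then by induction on the calls the run with $A_s$ is identical.

By Theorem 2, all the events $E$ hold together with probability at least $\delta^{1/4}$. Indeed, if $Q\le L/10$, then $12^{-Q}\ge e^{-L/4}$. Otherwise
$$(1-e^{-b})^Q\ge\exp(-2Qe^{-b})\ge e^{-L/4}.$$

Let $E''$ be the event $\sum_{x\notin S}s_x\hat h(x)\le0$. By symmetry it has probability at least $1/2$, and it is independent of the signs on $S$. On $E''$, (12) gives $\mathbf r(0)-\mathbf r(\hat h)\le m/(2N)\le\gamma/2$. Then $\mathbf r(\hat h)\ge r_0+4\alpha$, so $\hat h$ is not accurate.

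Subtracting the probability that some $E'$ fails, we find that the learner fails under $\Pi_\mu$ with probability at least
$$\tfrac12\delta^{1/4}-2Qe^{-b'}\ge\tfrac14\delta^{1/4}.$$

*Return to the true law.* If $m\le k_*$, then $\Pi_\mu$ is the true conditional law. Otherwise $m\le L\sigma^2/(24\gamma^2)$. The laws $\Pi_{-\gamma}$ and $\Pi_\gamma$ differ in $m$ coordinates, each with $\chi^2$ divergence
$$\frac{(2\gamma/\sigma)^2}{1-\theta^2}\le\frac{6\gamma^2}{\sigma^2}.$$
These divergences sum to at most $L/4$. By (5), the conditional probability of failure is in either case at least $\delta^{3/4}/16$.

Removing the conditioning, the learner fails with probability at least $\delta^{3/4}/32$, which exceeds $\delta$ because $\delta<2^{-20}$. This is an average over $s$, so for some fixed $s$ the learner fails with probability greater than $\delta$. □
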